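\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}

\DeclareMathOperator{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bZ}{\boldsymbol Z}

\title{A Short Proof of the Square-Root Lower Bound\\ for Networked Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked information aggregation, introduced by \citet{krr}, learners on a directed acyclic graph take turns fitting a linear predictor of a label, each from its own features and the predictions of its parents. \citet{pal} proved that on the cyclic family of hard instances, the mean squared error after $p$ passes over the features is at least $1/(36\sqrt p)$. That proof, and a second one by \citet{bateni-rates}, use generating functions to analyze the iterates of a recurrence. We give a proof that only ever examines a single pass. One linear inequality in the coefficients of the predictor is preserved from each pass to the next, and Cauchy--Schwarz turns it into the lower bound $1/(17\sqrt p)$.

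The same inequality gives $0.277/\sqrt p$, which implies the refined form of Pal's theorem. We also recover the extensions to the logistic loss and to general convex losses, the latter under only the first of Pal's two regularity conditions.
\end{abstract}

\tableofcontents

\section{Problem Setup}\label{sec:setup}
In the model of \citet{krr}, the vertices of a directed acyclic graph are learners who all want to predict the same random variable $Y$. They act in topological order, and a learner passes only its prediction to its children. We need just the case of a path $1\to2\to\cdots$ on which learner $i$ observes a single feature $X_i$. Given a loss $\ell$, and starting from $\widehat Y_0=0$, learner $i$ outputs
\begin{equation}\label{eq:program}
\widehat Y_i=\alpha_iX_i+\beta_i\widehat Y_{i-1},
\qquad
(\alpha_i,\beta_i)\in\operatorname*{arg\,min}_{\alpha,\beta\in\bbR}\
\bbE\ell\bigl(\alpha X_i+\beta\widehat Y_{i-1},Y\bigr).
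\end{equation}
For the squared loss, $\widehat Y_i$ is the orthogonal projection of $Y$ onto $\operatorname{span}\{X_i,\widehat Y_{i-1}\}$ in $L^2$. It is therefore unique, even when $(\alpha_i,\beta_i)$ is not.

The question is how slowly the error can decay along a path that sees every feature again and again. This paper gives an elementary proof of the square-root lower bound of \citet{pal}. No result of the earlier papers is assumed.

\section{Main Results}\label{sec:results}
\paragraph{The Cyclic Family.}
Fix $k\ge2$, let $Z_1,\ldots,Z_k$ be any random variables that are orthonormal in $L^2$, and put $Z_0=0$. The path consists of $k-1$ \emph{passes} of $k$ learners each. The label and features are
\[
Y=Z_k,\qquad X_{(p-1)k+i}=Z_i-Z_{i-1}\qquad(1\le i\le k,\ \ 1\le p\le k-1).
\]
The features of each pass add up to $Y$, so a learner who saw them all could recover the label exactly. The \emph{Gaussian instance}, in which the $Z_i$ are independent standard normals, is due to \citet{krr}; the general family is that of \citet{pal}. We write $\Err^\ell_p=\bbE\ell(\widehat Y_{pk},Y)$ for the error after pass $p$ and $\Err^{\ell,\star}=\bbE\ell(Y,Y)$ for the benchmark. For the squared loss we simply write $\Err_p$.

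\subsection{Least Squares Regression}
\begin{theorem}[MSE lower bound]\label{thm:mse}
For every instance in the cyclic family and all $1\le p\le k-1$,
\[
\Err_p\ge\frac1{17\sqrt p}.
\]
\end{theorem}
\citet{krr} obtained a lower bound of order $1/p$. The order $1/\sqrt p$ was proved by \citet[Theorem~2.1]{pal} with constant $1/36$, and by \citet{bateni-rates} for the Gaussian instance with constant $1/48$. A refinement in \citet[Theorem~4.6]{pal} reaches a constant of about $0.267$ for large $p$; Theorem~\ref{thm:constants} below gives $0.277$ for all $p$. Using different instances, \citet{bateni-rates} also determine the worst-case rate when the ideal predictor has bounded coefficient $\ell_1$ norm. That is a separate question, since the norm here is $k$.

\subsection{Logistic Regression}
Let $\sigma(u)=1/(1+e^{-u})$ and $\ell_{\rm logistic}(u,y)=\log(1+e^u)-\sigma(y)u$. This is the cross-entropy of the logit $u$ against a binary label with mean $\sigma(y)$, so \eqref{eq:program} becomes the logit-passing protocol of \citet{bateni-binary}.
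\begin{theorem}[Logistic lower bound]\label{thm:logistic}
For the Gaussian instance and all $1\le p\le k-1$,
\[
\Err^{\rm logistic}_p-\Err^{{\rm logistic},\star}\ge\frac1{1024\sqrt p}.
\]
\end{theorem}
Bounds of this order appear in \citet[Theorem~2.2]{pal}, with constant $10^{-4}$, and in \citet{bateni-rates}.

\subsection{General Convex Loss}
Let $\ell$ be real-valued and convex in its first argument. Put $\bZ=(Z_1,\ldots,Z_k)$ and $L(\ba)=\bbE\ell(\ba^\top\bZ,Y)$, and let $\be_k$ be the last standard basis vector. We assume that, for some $\mu>0$,
\begin{equation}\label{regular}
L\text{ is finite on }\bbR^k,\ \ \mu\text{-strongly convex on }\{\|\ba\|_2\le2\},\ \text{ and minimized at }\be_k.\tag{\textsc{Regular}}
\end{equation}
\begin{theorem}[General lower bound]\label{thm:general}
For the Gaussian instance, any such loss, and all $1\le p\le k-1$,
\[
\Err^\ell_p-\Err^{\ell,\star}\ge\frac{\mu}{8\sqrt p},
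\]
whichever minimizers the learners choose in \eqref{eq:program}.
\end{theorem}
\citet[Theorem~2.3]{pal} proves this with $72$ in place of $8$, assuming differentiability and a second regularity condition that keeps the learnt predictor positively correlated with the label.

\section{Overall proof technique}\label{sec:outline}
The proof of Theorem~\ref{thm:mse} has three steps.
\begin{enumerate}[leftmargin=*,itemsep=0.4em]
\item Expand the predictor in the \emph{features}, numbered backwards from the end of a pass, with coefficients $c_1,c_2,\ldots$ and $c_0=1$. The error is then $\sum_j(c_{j-1}-c_j)^2$. Each learner rescales the coefficients and replaces one by the mean of its neighbors, and they all stay nonnegative (Lemmas~\ref{lem:vertex} and~\ref{lem:pass}).
\item One summation by parts shows, by induction, that after $p$ passes
\[
\sum_{j\ge1}j(j+1)\,c_j\le2p\sum_{j\ge1}c_j
\]
(Lemma~\ref{lem:invariant}). The inequality is homogeneous, so the scale factors are never computed.
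\item This inequality forces some $c_j$ with $j\le\sqrt{18p}$ to differ from $c_0$ by at least $1/2$. By Cauchy--Schwarz, such a change over so few indices costs error $\Omega(1/\sqrt p)$.
\end{enumerate}

Step 2 is the new part, and it replaces the bulk of both earlier proofs. \citet{pal} unrolls a one-pass recurrence into a mixture of powers of an operator, and computes their tails by the kernel method and Lagrange inversion. \citet{bateni-rates} relate the recurrence to a killed random walk, find its survival probability from the Catalan generating function, and bound its second moment conditioned on survival.

Several other ingredients come from those papers and from \citet{krr}. Our $c_j$ are Pal's cumulative sums. Averaging and rescaling, the one-pass recurrence, the use of a scale-free quantity, and the closing Cauchy--Schwarz step all appear in \citet[Section~4]{pal}, mostly in the basis $Z_1,\ldots,Z_k$. A second moment that grows linearly in $p$ is the mechanism in \citet{bateni-rates}. That each pass reaches only one new feature underlies the bound of \citet{krr}. We also borrow two classical devices: taking absolute values does not increase a Dirichlet energy, and $x^2-2t$ is the standard test function for the spread of a diffusion.

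\section{Least Squares Regression}\label{sec:regression}
Put $F_j=Z_{k-j+1}-Z_{k-j}$ for $1\le j\le k$, so that each pass presents $F_k,F_{k-1},\ldots,F_1$ in that order. Every predictor has a unique expansion $\widehat Y=\sum_{j=1}^kc_jF_j$. We always set $c_0=1$ and $c_j=0$ for $j>k$. Then $Y-\widehat Y=\sum_{j=1}^k(c_{j-1}-c_j)Z_{k-j+1}$, and hence
\begin{equation}\label{eq:energy}
\bbE(Y-\widehat Y)^2=\sum_{j=1}^k(c_{j-1}-c_j)^2.
\end{equation}
Let $c^{(p)}_j$ denote the coefficients after pass $p$, with $c^{(0)}_j=0$ for $j\ge1$.

\subsection{Vertex and pass transformations}
The first two lemmas read the dynamics off \eqref{eq:energy}. Their short proofs are in Appendices~\ref{app:vertex} and~\ref{app:pass}.

\begin{lemma}[One learner]\label{lem:vertex}
A learner holding $F_j$ multiplies $c_1,\ldots,c_k$ by some $\beta\ge0$. It then overwrites $c_j$ by $(c_{j-1}+c_{j+1})/2$ if $j<k$, and by $c_{k-1}$ if $j=k$. In particular, the coefficients are always nonnegative.
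\end{lemma}

\begin{lemma}[One pass]\label{lem:pass}
For $0\le p\le k-1$, we have $c^{(p)}_j=0$ whenever $j>p$. For $0\le p\le k-2$, there is $\eta_p\ge0$ such that $c=c^{(p)}$ and $c'=c^{(p+1)}$ satisfy
\begin{equation}\label{eq:pass}
2c'_{j+1}-c'_{j+2}=\eta_p\,c_j\quad(j\ge1),
\qquad\text{and}\qquad c'_1\ge c'_2.
\end{equation}
\end{lemma}

\subsection{A coefficient invariant}
\begin{lemma}[Invariant]\label{lem:invariant}
Let $h_p(j)=j(j+1)-2p$. For $0\le p\le k-1$,
\[
\Phi_p:=\sum_{j\ge1}h_p(j)\,c^{(p)}_j\le0.
\]
\end{lemma}
\begin{proof}
Clearly $\Phi_0=0$. The weights satisfy $2h_p(j-1)-h_p(j-2)=h_{p+1}(j)$. Multiplying the identity in \eqref{eq:pass} by $h_p(j)$ and summing gives
\[
\eta_p\Phi_p=\sum_{j\ge1}h_p(j)\,(2c'_{j+1}-c'_{j+2})
=\sum_{j\ge2}h_{p+1}(j)\,c'_j+h_p(0)\,c'_2.
\]
Since $h_p(0)=h_{p+1}(1)=-2p$, this says that
\begin{equation}\label{eq:step}
\Phi_{p+1}=\eta_p\Phi_p-2p\,(c'_1-c'_2)\le\eta_p\Phi_p.
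\end{equation}
As $\eta_p\ge0$, the lemma follows by induction.
\end{proof}

\begin{note}
For $k\ge4$, the first three passes give nonzero coefficients $(\frac12)$, $(\frac23,\frac13)$ and $(\frac{38}{51},\frac{25}{51},\frac{10}{51})$. Here $\eta_1=\frac43$, $\eta_2=\frac{20}{17}$ and $(\Phi_1,\Phi_2,\Phi_3)=(0,-\frac23,-\frac{92}{51})$, in agreement with \eqref{eq:step}.
\end{note}

\subsection{From the invariant to the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Let $c=c^{(p)}$ and $N=\lfloor\sqrt{18p}\rfloor$. The terms of $\Phi_p$ with $j>N$ are nonnegative, so by Lemma~\ref{lem:invariant} its first $N$ terms have sum at most zero. If $\frac12<c_j<\frac32$ held for all $1\le j\le N$, we would get
\[
\frac{N(N+1)(N+2)}6<\sum_{j=1}^Nj(j+1)\,c_j\le2p\sum_{j=1}^Nc_j<3pN,
\]
contradicting $(N+1)^2>18p$. Hence $|c_0-c_j|\ge\frac12$ for some $j\le N$. Because $p<k$ we have $c_k=0$, so the sum in \eqref{eq:energy} may be extended over all positive indices. By Cauchy--Schwarz,
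\[
\frac14\le(c_0-c_j)^2\le j\sum_{i=1}^j(c_{i-1}-c_i)^2\le N\Err_p.
\]
The theorem follows, since $4N\le\sqrt{288p}<17\sqrt p$.
\end{proof}

\paragraph{Improving constants.}
Using Cauchy--Schwarz with a cubic weight extracts more from the same invariant. Appendix~\ref{app:constants} carries this out, and checks that the result implies \citet[Theorem~4.6]{pal} for every choice of the parameters there.
\begin{theorem}\label{thm:constants}
For every instance in the cyclic family and all $1\le p\le k-1$, we have $\Err_p\ge0.277/\sqrt p$.
\end{theorem}

\section{Regression with a Convex Loss}\label{sec:convex}
We now take the Gaussian instance and a convex loss satisfying \eqref{regular}. The finite convex function $L$ has a unique minimizer, so its sublevel sets are compact and the minima in \eqref{eq:program} are attained. The reduction to least squares is the conditioning argument of \citet{li-duan}. It was brought to this problem by \citet{pal}, and \citet{bateni-rates} use the decomposition below for the logistic loss. Our additions are the equality case for a general loss and the treatment of a zero predictor, which together make Pal's second condition unnecessary.

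\begin{lemma}\label{lem:direction}
Let $S$ be a subspace of $\operatorname{span}\{Z_1,\ldots,Z_k\}$ and let $P$ be the orthogonal projection of $Y$ onto $S$. Every minimizer of $\bbE\ell(U,Y)$ over $U\in S$ is a scalar multiple of $P$.
\end{lemma}
\begin{proof}
Write a minimizer as $U=\gamma P+W$ with $W\in S$ orthogonal to $P$. Then $W$ is also orthogonal to $Y-P$, so, being jointly Gaussian with $(P,Y)$, it is independent of that pair. Jensen's inequality gives
\[
\bbE\bigl[\ell(\gamma P+W,Y)\mid P,Y\bigr]\ge\ell(\gamma P,Y),
\]
and minimality of $U$ forces equality almost surely. If $W\ne0$, its law has full support on $\bbR$, and equality means that $\ell(\cdot,Y)$ is almost surely affine. Then $L$ is affine, contrary to \eqref{regular}. So $W=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\widehat Y_i$ and $P_i$ be the outputs of learner $i$ under $\ell$ and under the squared loss, respectively. Since $X_1,\ldots,X_{k-1}$ are orthogonal to $Y$, we have $P_0=\cdots=P_{k-1}=0$.

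We claim that $\widehat Y_i$ is a multiple of $P_m$ for some $0\le m\le i$ with $m\equiv i\pmod k$. This is clear for $i=0$. Given the claim for $i$, we can choose $m$ so that $\widehat Y_i$ and $P_m$ have the same span: this is automatic if $\widehat Y_i\ne0$, and otherwise $m=i\bmod k$ works. As $X_{i+1}=X_{m+1}$, Lemma~\ref{lem:direction} shows that $\widehat Y_{i+1}$ is a multiple of $P_{m+1}$, proving the claim.

Thus $\widehat Y_{pk}=\ba^\top\bZ$ is a multiple of $P_{qk}$ for some $0\le q\le p$. No multiple of the projection $P_{qk}$ is closer to $Y$ than $P_{qk}$ itself, so
\[
\|\ba-\be_k\|_2^2=\bbE(\widehat Y_{pk}-Y)^2\ge\bbE(P_{qk}-Y)^2\ge\frac1{4\sqrt p}.
\]
The last step is Theorem~\ref{thm:constants} if $q\ge1$, and is trivial if $q=0$. Let $\bb$ be the point on the segment from $\be_k$ to $\ba$ with $\|\bb-\be_k\|_2^2=1/(4\sqrt p)$. Then $\|\bb\|_2\le2$. Since $\be_k$ minimizes $L$, convexity and then strong convexity give
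\[
L(\ba)\ge L(\bb)\ge L(\be_k)+\frac\mu2\|\bb-\be_k\|_2^2=L(\be_k)+\frac\mu{8\sqrt p}.\qedhere
\]
\end{proof}

\subsection{Logistic Loss}
\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
The function $u\mapsto\ell_{\rm logistic}(u,y)$ has derivative $\sigma(u)-\sigma(y)$. So it is convex, $1$-Lipschitz and minimized at $u=y$, and $L$ is finite and minimized at $\be_k$. Its second derivative is $\sigma'(u)=e^{-|u|}/(1+e^{-|u|})^2\ge e^{-|u|}/4$. For $\|\ba\|_2\le2$ and a unit vector $\bv$, put $U=\ba^\top\bZ$ and $V=\bv^\top\bZ$. Then
\[
\bv^\top\nabla^2L(\ba)\,\bv=\bbE[V^2\sigma'(U)]
\ge\tfrac14\bbE[V^2e^{-|U|}]
\ge\tfrac14e^{-\bbE[V^2|U|]}
\ge\tfrac14e^{-2\sqrt3}>\tfrac1{128}.
\]
The second inequality is Jensen's for the probability measure with density $V^2$. The third is Cauchy--Schwarz, with $\bbE V^4=3$ and $\bbE U^2\le4$. Now apply Theorem~\ref{thm:general} with $\mu=1/128$.
\end{proof}

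\section*{Disclosure of AI Usage}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Omitted Proofs for Section~\ref{sec:regression}}

\subsection{Proof of Lemma~\ref{lem:vertex}}\label{app:vertex}
\begin{proof}
In \eqref{eq:program}, the learner chooses a common multiplier $\beta$ and, through $\alpha$, an arbitrary new value of $c_j$. Assume inductively that the incoming coefficients are nonnegative. Replacing $\beta$ and the new $c_j$ by their absolute values then replaces every outgoing coefficient by its absolute value, which cannot increase \eqref{eq:energy}. The optimal predictor is unique, so we may take $\beta\ge0$. For fixed $\beta$, the only terms of \eqref{eq:energy} involving $c_j$ are $(c_{j-1}-c_j)^2$ and, if $j<k$, $(c_j-c_{j+1})^2$. Their sum is minimized at the stated value, which is nonnegative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pass}}\label{app:pass}
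\begin{proof}
Let $p\le k-2$ and assume inductively that $c_j=0$ for $j>p$. In pass $p+1$, the learners holding $F_k,\ldots,F_{p+2}$ find only zero neighbors, so $c'_j=0$ for $j>p+1$. This proves the first assertion, and shows that both sides of the identity in \eqref{eq:pass} vanish for $j>p$.

Let $\eta_p$ be the product of the $k$ multipliers $\beta$ used in the pass, and let $1\le j\le p$. Just after coefficient $j+1$ is overwritten, the current coefficients $\tilde c$ satisfy $2\tilde c_{j+1}-\tilde c_{j+2}=\tilde c_j$. Coefficient $j$ has not yet been overwritten, so $\tilde c_j$ is $c_j$ times the multipliers used so far. The rest of the pass only multiplies $\tilde c_{j+1}$ and $\tilde c_{j+2}$ by the remaining multipliers. Hence $2c'_{j+1}-c'_{j+2}=\eta_pc_j$.

Finally, the last learner of the pass makes $c'_1-c'_2=1-c'_1$. Its output $\widehat Y$ is a projection of the unit vector $Y$, so $c'_1=\bbE[Y\widehat Y]\le1$.
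\end{proof}

\subsection{Proof of Theorem~\ref{thm:constants}}\label{app:constants}
\begin{proof}
Let $c=c^{(p)}$, and let $f(x)=\sum_{j\ge0}c_j\max\{0,1-|x-j|\}$ be its piecewise linear interpolation on $[0,\infty)$. Then $f\ge0$, $f(0)=1$ and $\int_0^\infty (f')^2=\Err_p$. Integrating term by term,
\[
\int_0^\infty(x^2-2p)f(x)\,dx=\Bigl(\frac1{12}-p\Bigr)+\sum_{j\ge1}\Bigl(j^2+\frac16-2p\Bigr)c_j\le\Phi_p\le0.
\]
Discard the range $x>4\sqrt p$, where the integrand is nonnegative, and put $u(y)=f(4\sqrt p\,y)$. We obtain
\[
\int_0^1(1-8y^2)\,u(y)\,dy\ge0,\qquad\int_0^1(u')^2\le4\sqrt p\,\Err_p.
\]
The cubic $w(y)=5+3y-8y^3$ has $w'(y)=3(1-8y^2)$, $w(0)=5$, $w(1)=0$ and $\int_0^1w^2=789/35$. Integration by parts gives $0\le\int_0^1w'u=-5-\int_0^1wu'$. By Cauchy--Schwarz,
\[
25\le\frac{789}{35}\cdot4\sqrt p\,\Err_p,
\qquad\text{so}\qquad
\Err_p\ge\frac{875}{3156\sqrt p}>\frac{0.277}{\sqrt p}.\qedhere
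\]
\end{proof}

\begin{note}
The lower bound in \citet[Theorem~4.6]{pal} is $g(t)/(t\sqrt{p-1}+3)$, where $g(t)=(1-e^{-t^2/4})^2$, $p\ge2$ and $t>0$. It never exceeds $0.27/\sqrt p$. Indeed, $g(t)/t$ tends to zero at both ends of $(0,\infty)$, and at its maximum $e^{t^2/4}=1+t^2$. This forces $t>3$, because $e^s<1+4s$ on $(0,9/4]$ by convexity and $e^{9/4}<10$. The maximum value is therefore $t^3/(1+t^2)^2\le0.27$. Since also $g\le1$ and $\sqrt p-\sqrt{p-1}\le\frac12$, every $t>0$ satisfies
\[
g(t)\sqrt p\le0.27\,t\sqrt{p-1}+\tfrac12\le0.27\,\bigl(t\sqrt{p-1}+3\bigr).
\]
\end{note}

\end{document}
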